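\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE\bf An Internal Model with an Integrator Is the Only Memory Needed for Reference Tracking in Semi-Global Optimal Output Consensus of Minimum-Phase Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how many controller states an agent needs to follow its coordinator in distributed optimal output consensus. The agents are uncertain nonlinear systems in normal form, of any relative degree $n\ge2$, with globally asymptotically and locally exponentially stable zero dynamics. The costs are smooth and strongly convex with Lipschitz gradients, and the digraph is strongly connected. The steady-state input is a constant plus sinusoids of known frequencies, generated by an internal model of order $s$. It is proved that no observer state is needed: a time-invariant, globally Lipschitz error feedback of order $s$ achieves semi-global exponential convergence to the optimum. If the steady-state inputs fill a set of positive measure, no locally Lipschitz time-invariant tracking controller has fewer states. For constant disturbances, a proportional-integral law with state-dependent gains thus suffices for every relative degree, although a differentiable stabilizing controller may need $n-1$ states. The construction stores level-crossing times of the error in the low-order digits of the integrator. It is an existence result, and its constants are far from practical.
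\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} optimization asks a network of agents to agree on the minimizer of a sum of private costs \cite{yang}. Continuous-time algorithms are available for balanced \cite{kia} and unbalanced \cite{zhu} digraphs. When the decision variables are outputs of physical systems, the task becomes the distributed optimal output consensus (DOOC) problem, which has been solved for several classes of nonlinear agents \cite{wang,tang,zlj}.

Zhang, Liu, Wang and Ji \cite{source} treat uncertain agents in normal form over unbalanced digraphs by output feedback. Their upper layer is a coordinator that generates a reference for each agent. Their lower layer follows the classical pattern of semi-global regulation \cite{khalil94,serrani}. It combines an internal model of order $s$ with a high-gain observer whose order is the relative degree $n$. The internal model principle \cite{francis} accounts for the first $s$ states. This note asks how many of the other $n$ are needed, that is, what it costs in memory to measure only the output.

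For stable linear plants the internal model alone suffices \cite{davison}. The closest nonlinear result is due to Natarajan and Weiss \cite{nw}. They construct local regulators of minimal order within the class $C^2$, for plants that are exponentially stable or can be made so by static output feedback. They also point out that the minimal order may change without smoothness \cite[Remark 4.6]{nw}. Unstable plants of high relative degree are outside these results, and linearization shows that smooth controllers for them must have high order; compare \cite{bhm}. Known ways around this obstacle use another resource, such as a clock and a hold \cite{aw} or delayed measurements \cite{kar}. Higher-order sliding modes remove the internal model but keep a differentiator whose order grows with $n$ \cite{levant}.

The contributions of this note are as follows.

1) For the minimum-phase agents of Section II, whose internal models contain an integrator, the semi-global DOOC problem is solved with \emph{no tracking state beyond the internal model} (Theorem \ref{th:main}). The tracking controller is time-invariant and globally Lipschitz, and it gives exponential stability. The agent may be unstable, and no growth condition is imposed on it.

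2) If the steady-state inputs fill a set of positive measure, this order is the least possible among locally Lipschitz time-invariant tracking controllers. The least order is then exactly $s$, whatever the relative degree. In contrast, stabilizing controllers that are differentiable at the equilibrium can require $n-1$ states (Theorem \ref{th:lower}).

3) The main tool shows that an arbitrarily slow integrator can reproduce, in the mean, any linear feedback from the error and its first $n-1$ derivatives, while still acting as an integrator (Lemma \ref{lem:emul}). It borrows level-crossing sampling \cite{astrom}, rounding by smooth flows \cite{branicky} and logarithmic scaling \cite{elia}. The difficulty is that an integrator cannot be reset. Some of its trajectories follow a repeller and never record the past. The construction makes those trajectories encode the near future instead.

Section II formulates the problem, and Section III contains the results. Section IV gives an example and Section V concludes. The lemmas are proved in the appendices.

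\textit{Notations}: $\|\cdot\|$ is the Euclidean norm, $\col(\cdot)$ stacks vectors, and $a^+=\max\{a,0\}$. The order of a controller is the dimension of its state. The constant $C$ may change from line to line.

\section{Preliminaries and Problem Formulation}
\subsection{Graph Theory}
A digraph $\mathcal G$ on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ij}>0$ if agent $i$ receives from agent $j$. Its Laplacian is given by $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Let $\mathcal G$ be strongly connected. Then there is a positive vector $\varrho$ with $\varrho^{\mathrm T}\mathcal L=0$ and $\varrho^{\mathrm T}\mathbf 1=1$. The form $\sum_i\varrho_iy_i(\mathcal Ly)_i$ is positive unless $y$ is a multiple of $\mathbf 1$. Moreover, $\exp(-\mathcal Lt)$ has a positive diagonal and converges exponentially to $\mathbf 1\varrho^{\mathrm T}$; see \cite[Lemma 1]{zlj}.

\subsection{Convex Analysis}
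A differentiable function $c:\mathbb R\to\mathbb R$ is strongly convex if $(a-b)(\nabla c(a)-\nabla c(b))\ge\varpi(a-b)^2$ for some $\varpi>0$ and all $a,b$. A sum of such functions has a unique minimizer.

\subsection{Problem Formulation}
As in \cite{source}, agent $i$ is described by
\begin{equation}\label{agent}
\begin{aligned}
\dot z_i&=f_{i0}(z_i,y_i,v,w),\\
y_i^{(n_i)}&=f_{i1}(z_i,x_i,v,w)+b_i(w)u_i,
\end{aligned}
\end{equation}
where $y_i,u_i\in\mathbb R$, $n_i\ge2$ and $x_i=\col(y_i,\dot y_i,\dots,y_i^{(n_i-1)})$. The functions $f_{i0}$, $f_{i1}$ and $b_i>0$ are smooth. The unknown parameter $w$ lies in a compact set $\mathbb W$. The disturbance obeys $\dot v=Sv$, where the eigenvalues of $S$ are semi-simple with zero real parts. Hence $v(0)$ may be taken in a compact set $\mathbb V$ that is invariant under $\exp(St)$, $t\in\mathbb R$. Agent $i$ has a cost $c_i$, and $s^\star$ is the minimizer of $\sum_ic_i$.

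\begin{assumption}\label{a1}
Each $c_i$ is smooth and strongly convex, and $\nabla c_i$ is globally Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
$\mathcal G$ is strongly connected.
\end{assumption}

\begin{assumption}\label{a3}
There is a smooth function $z_i^\star(v,w)$ with $(\partial z_i^\star/\partial v)Sv=f_{i0}(z_i^\star,s^\star,v,w)$. For $y_i\equiv s^\star$, the equilibrium $\bar z_i=z_i-z_i^\star=0$ is globally asymptotically and locally exponentially stable, uniformly in $(v(0),w)\in\mathbb V\times\mathbb W$.
\end{assumption}

With $x_i^\star=\col(s^\star,0,\dots,0)$, the steady-state input is
\[
u_i^\star(t)=-f_{i1}\big(z_i^\star(v(t),w),x_i^\star,v(t),w\big)/b_i(w).
\]

\begin{assumption}\label{a4}
There are known distinct frequencies $\omega_{i1},\dots,\omega_{ip_i}>0$, with $p_i\ge0$, such that every $u_i^\star(\cdot)$ belongs to
\[
\mathcal U_i=\operatorname{span}\{1,\ \cos\omega_{ij}t,\ \sin\omega_{ij}t:\ j\le p_i\}.
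\]
Write $s_i=\dim\mathcal U_i=2p_i+1$.
\end{assumption}

\begin{remark}
Assumption \ref{a4} holds when $u_i^\star$ is polynomial in $v$, as assumed in \cite{source}. The constant function is always included in $\mathcal U_i$, since holding an unknown set point generally requires a constant input. If no constant is needed, $s_i$ exceeds the usual order by one. Smoothness of the costs is not required in \cite{source}. It is used here to differentiate the reference.
\end{remark}

We keep the two-layer structure, in which a coordinator generates references $y_i^r$ without feedback from the agents. A \emph{tracking controller} is a system
\begin{equation}\label{form}
\dot\upsilon_i=\mathcal F_i(\upsilon_i,y_i,y_i^r),\qquad u_i=\mathcal H_i(\upsilon_i,y_i,y_i^r),
\end{equation}
with $\mathcal F_i$ and $\mathcal H_i$ locally Lipschitz.

\begin{problem}\label{prob}
Given $R>0$, design a distributed coordinator and tracking controllers with the following property. For all $(v(0),w)\in\mathbb V\times\mathbb W$ and all $z_i(0),x_i(0),\upsilon_i(0),y_i^r(0)$ of norm at most $R$, the closed-loop solution is bounded, and $y_i^r$ and $y_i$ converge to $s^\star$.
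\end{problem}

\section{Main Results}
\subsection{Distributed Optimal Coordinator Design}
We use the coordinator of \cite{zhu,zlj,source}, run at a speed $g\ge1$:
\begin{equation}\label{coord}
\begin{aligned}
\dot y_i^r&=g\big(-\nabla c_i(y_i^r)/\xi_i^i-\alpha_1(\mathcal Ly^r)_i-\alpha_2\zeta_i\big),\\
\dot\zeta_i&=g\alpha_1(\mathcal Ly^r)_i,\qquad
\dot\xi_i=-g\textstyle\sum_ja_{ij}(\xi_i-\xi_j).
\end{aligned}
\end{equation}
Here $\zeta_i(0)=0$, $\xi_i(0)$ is the $i$th unit vector of $\mathbb R^N$, and $\xi_i^i$ is the $i$th entry of $\xi_i$. The factor $g$ shortens the transient seen by the zero dynamics, which need not be input-to-state stable. The next lemma is a uniform version of \cite[Theorem 1]{zlj}.

\begin{lemma}\label{lem:coord}
Under Assumptions \ref{a1} and \ref{a2}, there are $\alpha_1,\alpha_2,C_0,\lambda>0$, independent of $g$, such that for all initial conditions of Problem \ref{prob},
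\[
|(y_i^r-s^\star)^{(j)}(t)|\le C_0g^j\exp(-\lambda gt),\qquad 0\le j\le n_i.
\]
\end{lemma}

\subsection{Reference-Tracking Controller Design}
Fix an agent and drop the index $i$. Let $0<b_0\le b(w)\le b_1$ on $\mathbb W$, and put $e=y-y^r$ and $\bar x=\col(e,\dots,e^{(n-1)})$.

Write $u^\star=u_0^\star+\Gamma\theta$ with $u_0^\star$ constant and $\dot\theta=\Phi\theta$. Here $(\Gamma,\Phi)$ is an observable pair of dimension $2p$, and $\Phi$ has the eigenvalues $\pm\sqrt{-1}\,\omega_j$. Take a controllable pair $(M,H)$ of the same dimension with $M$ Hurwitz. The solution $\Sigma$ of $\Sigma\Phi-M\Sigma=H\Gamma$ is nonsingular \cite{serrani}. Set $\Psi=\Gamma\Sigma^{-1}$. The controller is
\begin{equation}\label{ctrl}
\begin{aligned}
\dot\eta_0&=F(\eta_0,e),\\
\dot\eta_1&=(M+H\Psi)\eta_1+HG(\eta_0,e),\\
u&=\eta_0+\Psi\eta_1+G(\eta_0,e),
\end{aligned}
\end{equation}
with $\eta_0\in\mathbb R$ and $\eta_1\in\mathbb R^{2p}$. The functions $F$ and $G$ will vanish at $e=0$, where \eqref{ctrl} reduces to a generator of $\mathcal U$.

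\begin{theorem}\label{th:main}
Let Assumptions \ref{a1}--\ref{a4} hold. For every $R>0$ there are $g\ge1$ and globally Lipschitz functions $F_i,G_i$ such that \eqref{coord} and the tracking controllers \eqref{ctrl}, of orders $s_i$, solve Problem \ref{prob}. The outputs converge exponentially, uniformly in the initial conditions and in $(v(0),w)$. For $y_i^r\equiv s^\star$, the steady state of each controlled agent is locally exponentially stable.
\end{theorem}

Some coordinates are needed for the proof. Let $\Delta=\eta_0-u_0^\star$ and $\bar\eta=\eta_1-\Sigma\theta$. Then
\begin{equation}\label{chain}
e^{(n)}=d+bG,\qquad d=\bar f+b(\Delta+\Psi\bar\eta),
\end{equation}
where $\bar f=f_1(z,x,v,w)-f_1(z^\star,x^\star,v,w)-(y^r)^{(n)}$. Following \cite{serrani,source}, define
\[
\sigma=(\mathrm d/\mathrm dt+g)^{n-1}e,\qquad \hat\eta=\bar\eta-M^{-1}H\Delta-b^{-1}H\sigma .
\]
Both $\sigma$ and $\dot\sigma-e^{(n)}$ are linear in $\bar x$. With $\hat f=\bar f+\dot\sigma-e^{(n)}$, substitution gives
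\begin{equation}\label{err}
\begin{aligned}
\dot\sigma&=\hat f+\Psi H\sigma+b(G+\kappa_0\Delta+\Psi\hat\eta),\\
\dot{\hat\eta}&=M\hat\eta+b^{-1}(MH\sigma-H\hat f)-M^{-1}H\dot\Delta .
\end{aligned}
\end{equation}
Here $\kappa_0=1+\Psi M^{-1}H=\det\Phi/\det M>0$, because $M+H\Psi$ is similar to $\Phi$ and $M$ is Hurwitz of even dimension. If $p=0$, then $\kappa_0=1$. Let
\[
X=\col(\bar z,e_a,\sigma,\hat\eta,\ell),\qquad e_a=\col(e,\dots,e^{(n-2)}),
\]
where $\ell(t)=\exp(-\lambda gt)$, or $\ell\equiv0$ when $y^r\equiv s^\star$. For fixed $g$, on bounded sets, $|\hat f|\le C\|X\|$ and $\|\bar x\|+|d|\le C(\|X\|+|\Delta|)$. Let $B_\Delta-1$ bound $|\Delta(0)|$ over the data of Problem \ref{prob}.

The \emph{ideal system} is obtained by freezing $\Delta$ and replacing $G$ by the state feedback $-K\sigma$. The first of the following two lemmas shows that its error settles with the sign of $\Delta$.

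\begin{lemma}\label{lem:ideal}
For every sufficiently large $g$, there are positive constants $K,r_0,T_0,C,a,c,\gamma$ with $4cB_\Delta\le r_0$ such that, for $|\Delta|\le B_\Delta$, the ideal system has the following properties.

(i) The solutions starting from the initial conditions of Problem \ref{prob} are uniformly bounded and satisfy $\|X(T_0)\|\le r_0/2$.

(ii) If $\|X(t_0)\|\le r_0$ and $E(t)=C\exp(-a(t-t_0))$, then for $t\ge t_0$,
\begin{align}
\|X(t)\|&\le E(t)\|X(t_0)\|+c|\Delta|,\label{id1}\\
|e(t)-\gamma\Delta|&\le E(t)(\|X(t_0)\|+|\Delta|)+\gamma|\Delta|/4.\label{id2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:emul}
Let $n\ge2$, $k\in\mathbb R^{1\times n}$ and $b_1,\delta>0$. There are globally Lipschitz functions $F,G:\mathbb R^2\to\mathbb R$ and a constant $\kappa>0$ with the following properties.

(i) $F$ and $G$ vanish at $e=0$, they satisfy $F(2\eta,2e)=2F(\eta,e)$ and $G(2\eta,2e)=2G(\eta,e)$, and
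\begin{equation}\label{sector}
\kappa e^2\le-eF(\eta,e)\le\delta e^2 .
\end{equation}

(ii) Suppose that $\dot\eta=F(\eta,e)$ and $e^{(n)}=d(t)+bG(\eta,e)$ on an interval $I$ of length at most one, with $|b|\le b_1$, $|d|\le1$ and $\|\bar x\|\le1$. Then, for every initial value of $\eta$,
\[
\Big|\int_I\big(G(\eta,e)-k\bar x\big)\,\mathrm dt\Big|\le\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $g$ so that Lemma \ref{lem:ideal} holds for every agent. For each agent, take $F,G$ from Lemma \ref{lem:emul} with $k\bar x=-K\sigma$ and with $\delta$ to be fixed below.

\textbf{Step 1.} Compare the closed loop with the ideal system on an interval $[t_0,t_0+T']$. Suppose that either $t_0=0$, or $\|X(t_0)\|\le r_0$ and $|\Delta(t_0)|\le B_\Delta$. Put $\Delta_0=\Delta(t_0)$ and $A=\|X(t_0)\|+|\Delta_0|$. We may assume $A>0$, since $A=0$ is the steady state. The ideal solution $X^{\rm id}$ with the same initial data satisfies $\|X^{\rm id}\|\le CA$ by Lemma \ref{lem:ideal}.

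As long as $\|X-X^{\rm id}\|+|\Delta-\Delta_0|\le A$, we have $\|\bar x\|,|d|\le C_1A$, with $C_1$ independent of $\delta$. Divide $\eta_0$, $e$ and $d$ by a power of two in $[C_1A,2C_1A]$, and apply Lemma \ref{lem:emul} to \eqref{chain}. This gives
\[
\Big|\int_{t_0}^t(G+K\sigma)\,\mathrm dt\Big|\le2(T'+1)C_1\delta A,\qquad|\dot\Delta|\le C_1\delta A .
\]
By \eqref{err} and Gronwall's inequality in integral form,
\begin{equation}\label{close}
\|X-X^{\rm id}\|+|\Delta-\Delta_0|\le C(T')\,\delta A .
\end{equation}
If $C(T')\delta<1$, this estimate holds on the whole interval. In particular, for small $\delta$, $\|X(T_0)\|\le r_0$ and $|\Delta(T_0)|\le B_\Delta-1/2$.

\textbf{Step 2.} Prove exponential convergence. Given $\epsilon>0$, choose $T$ large and then $\delta$ small. By \eqref{id1}, \eqref{id2} and \eqref{close}, the following holds whenever $\|X(t_0)\|\le r_0$ and $|\Delta_0|\le B_\Delta$. On $[t_0,t_0+2T]$ we have $\|X\|\le CA$ and $|\Delta-\Delta_0|\le\epsilon A$. On $[t_0+T,t_0+2T]$,
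\[
\|X\|\le\epsilon A+c|\Delta_0|,\qquad|e-\gamma\Delta_0|\le\epsilon A+\gamma|\Delta_0|/4 .
\]
Take $\epsilon$ small in terms of $c$, $\gamma$, $r_0$ and $B_\Delta$, and consider the cone $\|X\|\le4c|\Delta|$.

If the state at $t_0$ is outside the cone, then $A\le(1+\frac1{4c})\|X(t_0)\|$. Hence $\|X(t_0+T)\|\le\|X(t_0)\|/2$.

If it is inside, then $A\le(1+4c)|\Delta_0|$. On $[t_0+T,t_0+2T]$ the state is therefore in the cone, and $e\Delta\ge\gamma\Delta^2/2$. By \eqref{sector}, on that interval,
\[
\tfrac{\mathrm d}{\mathrm dt}\Delta^2=2\Delta F\le-\kappa\gamma\Delta^2 .
\]

Apply these two cases at the times $T_0+jT$. The norm of $X$ is halved at each step until the cone is reached. From one step later, $|\Delta|$ decreases exponentially and $\|X\|\le4c|\Delta|$. Before that time, $\Delta$ changes by at most a constant times $\epsilon$, by summing a geometric series. Since also $4cB_\Delta\le r_0$, the bounds $\|X\|\le r_0$ and $|\Delta|\le B_\Delta$ hold at every step.

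Thus $\|X\|+|\Delta|$ is bounded by its value at $T_0$ times a fixed decaying exponential. The same argument applies from any small state at any initial time, which gives local exponential stability. Together with Lemma \ref{lem:coord}, this proves the theorem.
\end{proof}

\begin{remark}
For $p=0$, controller \eqref{ctrl} is the proportional-integral law
\[
u=\eta_0-k_P(\eta_0,e)e,\qquad\dot\eta_0=-k_I(\eta_0,e)e,
\]
with $k_P$ bounded and $\kappa\le k_I\le\delta$. The strict sign of $k_I$ matters, because a zero of $F$ with $e\ne0$ would be an unwanted equilibrium for a suitable constant load. This is why the integrator cannot be reset or held like an ordinary register.
\end{remark}

\subsection{Minimality of the Controller Order}
\begin{theorem}\label{th:lower}
(a) Let Assumptions \ref{a1}--\ref{a4} hold. Suppose that the set of signals $u_i^\star(\cdot)$, for $(v(0),w)\in\mathbb V\times\mathbb W$, has positive Lebesgue measure in $\mathcal U_i$. Then the least order of the $i$th tracking controller \eqref{form} in a solution of Problem \ref{prob} is exactly $s_i$.

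(b) Consider the agent $y^{(n)}=y^{(n-1)}+u$ with constant $y^r$. If its closed loop has a Lyapunov stable equilibrium at which the controller \eqref{form} is differentiable, then the controller has order at least $n-1$.
\end{theorem}

\begin{proof}
(a) By Theorem \ref{th:main}, only the lower bound is needed. Drop the index $i$ and let the controller have order $m$. Fix $(v(0),w)$ and a closed-loop solution. Choose $t_j\to\infty$ with $\exp(St_j)\to I$.

A subsequence of the solutions shifted by $t_j$ converges locally uniformly to a bounded solution on $\mathbb R$. This limit has the original disturbance $v(\cdot)$, and $y\equiv y^r\equiv s^\star$. By Assumption \ref{a3}, its component $\bar z$ vanishes, so its input is $u^\star$. Hence every $u^\star$ is the output $\mathcal H(\upsilon,s^\star,s^\star)$ of some solution of $\dot\upsilon=\mathcal F(\upsilon,s^\star,s^\star)$.

Choose $s$ nonnegative times at which evaluation is an isomorphism $\mathcal U\to\mathbb R^s$. The map from $\upsilon(0)$ to the outputs at these times is locally Lipschitz on an open subset of $\mathbb R^m$. Its image contains a set of positive measure in $\mathbb R^s$. Therefore $m\ge s$.

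(b) We linearize, as in \cite{bhm}. For a controller of order $m$, the characteristic polynomial of the linearized loop is
\[
\lambda^{n-1}(\lambda-1)D(\lambda)-D_1(\lambda),
\]
with $D$ monic of degree $m$ and $\deg D_1\le m$. If $m\le n-2$, its coefficients of degree at least $n-1$ are those of $(\lambda-1)D(\lambda)$. These sum to zero, so one of them is negative. A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients. Hence some root has positive real part, and the equilibrium is unstable.
\end{proof}

\section{An Example}
The example of \cite{source} has $s^\star=2$ and contains the agents
\[
y^{(3)}=p_1\ddot y+p_2\dot y+p_3y^3+A_wv_1+bu,
\]
where $v$ is the state of a harmonic oscillator. Their steady-state input is $u^\star=-(8p_3+A_wv_1)/b$, so $s=3$. The tracking controller of \cite{source} has six states, three of them in the observer. Controller \eqref{ctrl} has three. If $p_3$ ranges over an interval and $v(0)$ over a disc, Theorem \ref{th:lower}(a) shows that two do not suffice.

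The missing derivatives are obtained as follows. Suppose that $e$ rises through two intervals of length $\varepsilon$, with centers $2\varepsilon$ apart, in times $\tau_1$ and $\tau_2$. Then
\[
\dot e=\varepsilon/\tau_1+O(\varepsilon),\qquad\ddot e=-\varepsilon(\tau_2-\tau_1)/(2\tau_1^3)+O(\varepsilon).
\]
The integrator records $\tau_1$ and $\tau_2$ as two digits in a large base, and $G$ looks up the corresponding control.

The saving has no upper bound. For $y^{(n)}=y^{(n-1)}+u+v$ with an unknown bounded constant $v$, one state gives exponential regulation for every $n$. A differentiable stabilizing controller needs at least $n-1$.

\section{Conclusion}
For minimum-phase agents whose internal model contains an integrator, output feedback needs no more tracking states than the internal model itself. This order is optimal among locally Lipschitz time-invariant tracking controllers when the steady-state inputs fill a set of positive measure. The price is a very large Lipschitz constant and a very small convergence rate, and the best trade-off between these and the order is not known. It also remains open whether the integrator can be omitted when the steady-state input has no constant term.

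\appendices
\section{Proof of Lemma \ref{lem:coord}}
By rescaling time, take $g=1$. We adapt the Lyapunov argument of \cite{kia}, using the inner product $\langle a,b\rangle=\sum_i\varrho_ia_ib_i$ and its norm. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $\tilde y=y^r-s^\star\mathbf 1$ and
\[
\tilde\zeta_i=\zeta_i+\frac{\nabla c_i(s^\star)}{\alpha_2\varrho_i},\qquad h_i=\frac{\nabla c_i(y_i^r)-\nabla c_i(s^\star)}{\varrho_i}.
\]
Then $\tilde\zeta\in\mathbf 1^\perp$ at all times. There are $\varpi,l,\lambda_2>0$ with $\langle\tilde y,h\rangle\ge\varpi\|\tilde y\|^2$, $\|h\|\le l\|\tilde y\|$ and $\langle\tilde y,\mathcal L\tilde y\rangle\ge\lambda_2\|\Pi\tilde y\|^2$.

Let $q=\Pi\tilde y+\tilde\zeta$ and $V=(\|\tilde y\|^2+\|q\|^2)/2$. With $\varrho_i$ in place of $\xi_i^i$, we have $\dot q=-\Pi h-\alpha_2\tilde\zeta$ and
\[
\dot V\le-\varpi\|\tilde y\|^2-(\alpha_1\lambda_2-\alpha_2)\|\Pi\tilde y\|^2+l\|q\|\|\tilde y\|-\alpha_2\|q\|^2 .
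\]
For $\alpha_2\ge l^2/\varpi$ and $\alpha_1\ge\alpha_2/\lambda_2$, this is at most $-\min\{\varpi,\alpha_2\}V$. The actual $\xi_i^i$ is positive and tends exponentially to $\varrho_i$. It adds at most $C\exp(-\lambda't)(\sqrt V+V)$ to $\dot V$, for some $\lambda'>0$. By comparison, $\sqrt V$ decays exponentially, uniformly in the initial conditions.

Thus the state of \eqref{coord} stays in a compact set on which the vector field is smooth, and it converges exponentially to an equilibrium. Each derivative of $y_i^r-s^\star$ is a smooth function of the state that vanishes at this equilibrium. The bound follows. \qed

\section{Proof of Lemma \ref{lem:ideal}}
\textbf{Step 1.} Choose $g$. Let $\beta$ be a class-$\mathcal{KL}$ bound for the zero dynamics. For $B\ge r>0$ there are $\epsilon(B,r)\in(0,1]$ and $T>0$ with the following property:

(Z) If $\|\bar z(t_0)\|\le B$ and $|y-s^\star|\le\epsilon(B,r)$ on $[t_0,t]$, then $\|\bar z(t)\|\le\beta(B,0)+1$. If also $t\ge t_0+T$, then $\|\bar z(t)\|\le r$.

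Indeed, choose $T$ with $\beta(B,T)\le r/2$. For small $\epsilon$, Gronwall's inequality keeps the solution within $\min\{1,r/2\}$ of the unperturbed one for a time $2T$. Restarting at $t_0+T,t_0+2T,\dots$ proves (Z).

Let $e_\sigma$ be the solution of $(\mathrm d/\mathrm dt+g)^{n-1}e_\sigma=\sigma$ with zero initial data. Lemma \ref{lem:coord} gives $|e^{(j)}(0)|\le Cg^j$. In the time $gt$, the difference $e-e_\sigma$ therefore solves a fixed stable equation with bounded initial data. Hence
\[
|y-s^\star|\le C_2\exp(-\lambda_1gt)+|e_\sigma|,
\]
with $C_2,\lambda_1>0$ independent of $g$ and $K$. Let $B-1$ bound $\|\bar z(0)\|$. Choose $t_*>0$ so that $|y-s^\star|\le C_2+1$ implies $\|\bar z\|\le B$ on $[0,t_*]$. Fix any $g$ with $C_2\exp(-\lambda_1gt_*)\le\epsilon(B,B)/2$. From now on, constants denoted by $C$ may depend on $g$ but not on $K$.

\textbf{Step 2.} Prove (ii). Let $X_1=\col(\bar z,e_a,\hat\eta,\ell)$. Its dynamics form a cascade of uniformly locally exponentially stable systems driven by $\sigma$. Take Lyapunov functions for them from \cite[Theorem 4.14]{khalil}. A weighted sum $V_1$ of their square roots satisfies, for $X$ in a ball independent of $K$,
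\[
\|X_1\|\le V_1\le C\|X_1\|,\qquad\dot V_1\le-2aV_1+C|\sigma|,
\]
with $0<a<g/2$. Here derivatives are upper Dini derivatives. For $\hat\sigma=\sigma-\kappa_0\Delta/K$, equation \eqref{err} gives
\begin{equation}\label{sig}
\tfrac{\mathrm d}{\mathrm dt}|\hat\sigma|\le-b_0K|\hat\sigma|+C\|X\| .
\end{equation}
For a small fixed $a'>0$ and all large $K$, the function $V=V_1+a'|\hat\sigma|$ thus satisfies $\dot V\le-aV+C|\Delta|/K$.

Consequently there is $r_0>0$, independent of $K$, such that for large $K$ the solutions with $\|X(t_0)\|\le r_0$ stay in the ball. They satisfy \eqref{id1} with $c=C/K$, and $4cB_\Delta\le r_0$ for large $K$. Inserting \eqref{id1} into \eqref{sig} yields
\[
|\hat\sigma(t)|\le E(t)(\|X(t_0)\|+|\Delta|)+C|\Delta|/K^2 .
\]
With $\gamma=\kappa_0/(Kg^{n-1})$, we have $(\mathrm d/\mathrm dt+g)^{n-1}(e-\gamma\Delta)=\hat\sigma$. So $|e-\gamma\Delta|$ obeys a bound of the same form. This is \eqref{id2} once $C/K^2\le\gamma/4$.

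\textbf{Step 3.} Prove (i). Suppose that $|e_\sigma|\le\epsilon(B,B)/2$ and $|\sigma|\le|\sigma(0)|+1$ up to some time. Until then, $\bar z$ is bounded by (Z), and $X$ is bounded independently of $K$. Hence $\dot\sigma=-bK\sigma+O(1)$, and
\[
|\sigma(t)|\le|\sigma(0)|\exp(-b_0Kt)+C/K,\qquad|e_\sigma|\le C/K .
\]
For large $K$, both suppositions therefore hold for all time. It follows that $\|e_a\|$ and $|y-s^\star|$ are bounded by $C/K$ plus a decaying exponential. By (Z), $\bar z$ becomes smaller than any prescribed radius after a uniform time if $K$ is large enough. By \eqref{err}, so does $\hat\eta$. This gives $T_0$. \qed

\section{Proof of Lemma \ref{lem:emul}}
In this appendix write $x$ for $\bar x$, and let $r=n-1$. Put $x'=\col(x_2,\dots,x_n)$ and $kx=k_1x_1+k'x'$. A \emph{solution} means one as in part (ii).

\textbf{Step 1.} Cut off the feedback where $e$ or $\dot e$ is small. For $0<\alpha<1$, let $P^\star(0)=0$ and
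\[
P^\star(x)=k'x'\,\min\Big\{1,\Big(\frac{\min\{|x_1|,|x_2|\}}{\alpha\|x\|}-1\Big)^+\Big\}.
\]
This function is continuous, odd and homogeneous of degree one. Steps 2--6 construct $F$ and $G=k_1e+P$ that satisfy (i) with $\delta=\alpha$, and such that
\begin{equation}\label{goal}
\Big|\int_I\big(P(\eta,e)-P^\star(x)\big)\,\mathrm dt\Big|\le\alpha
\end{equation}
for every solution. The lemma then follows if $\int_I|P^\star(x)-k'x'|\,\mathrm dt\to0$ as $\alpha\to0$, uniformly over the solutions.

To see this, take any sequence of solutions with $\alpha\to0$, on intervals starting at zero whose lengths converge to $T$. The components $x_1,\dots,x_{n-1}$ are $1$-Lipschitz. By \eqref{goal} and $|P^\star|\le\|k\|$,
\[
|x_n(t)-x_n(t')|\le(1+2b_1\|k\|)|t-t'|+b_1\alpha .
\]
So a subsequence converges locally uniformly on $[0,T)$ to a Lipschitz function $x$ with $\dot x_j=x_{j+1}$ for $j<n$. At times where this limit has $x_1x_2\ne0$, the integrand is eventually zero. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus $x'=0$ at almost every other time. Since the integrand is at most $\|k\|\|x'\|$, dominated convergence proves the claim.

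\textbf{Step 2.} Fix the constants and divide the error axis. Put $W=4r+3$ and $U=12W(1+\|k\|)/\alpha$. We have $|P^\star|\le U|e|$, and the construction will give $|P|\le U|e|$. Every solution will then be $L_0$-Lipschitz in $x$, where $L_0=2+b_1(\|k\|+U)$. Choose $e_0>0$, $\varsigma>0$ and an integer $m$ such that
\begin{equation}\label{const}
\begin{gathered}
4Ue_0\le\alpha/2,\qquad\varsigma\le\alpha e_0/8,\qquad16Ur^2/m\le\alpha/2,\\
U\varsigma\big(6+1536/(\alpha e_0)\big)\le\alpha/2 .
\end{gathered}
\end{equation}
Set $L=2L_0/e_0$. Fix offsets $o_1,\dots,o_{2m}\in(0,1)$ such that $1,o_1,\dots,o_{2m}$ are linearly independent over $\mathbb Q$.

Let $\varepsilon$ be small, with $1/(Wm\varepsilon)$ an integer. Constants in $O(\cdot)$ depend only on the quantities fixed so far. Divide $[1,2]$ into \emph{slots} of length $\varepsilon$. Group them into \emph{cells} of $W$ slots, and group the cells into \emph{blocks} of $m$ cells. Label the slots of each cell
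\[
\mathsf S,\mathsf T_1,\mathsf R_1,\dots,\mathsf T_r,\mathsf R_r,\ \mathsf O,\ \mathsf R_r,\mathsf T_r,\dots,\mathsf R_1,\mathsf T_1,\mathsf S .
\]
The labels stand for sweep, timing, rounding and output. The slot $\mathsf O$ separates the two \emph{halves} of the cell. Assign the $2m$ offsets to the $2m$ halves in each block.

Let $\xi\in[0,1]$ be the relative position of $e$ in its slot, and let $\varphi(e)=2\sin^2\pi\xi$. In each slot $\mathsf O$, let $\psi(e)$ be the tent function of height $6$ supported on $1/3\le\xi\le2/3$. Put $\psi=0$ elsewhere. Both profiles have mean one over a slot.

A \emph{passage} is any function $e(t)$ with values in $[1,2]$ for which $|\dot e|\ge\varsigma$, $\|x\|\le L$ and $x$ is $L$-Lipschitz. Its weighted time in a slot that it crosses is $\tau=\int\varphi(e(t))\,\mathrm dt\in[\varepsilon/L,\varepsilon/\varsigma]$. Put
\[
h=\varepsilon^{r+1/2},\qquad Q=\lceil10/h\rceil,\qquad q_j=Q^{-j}.
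\]
For small $\varepsilon$, every weighted time lies in $[h,1-2h]$. For a half with offset $o$, define the grids
\[
Z_0=\mathbb Z,\qquad Z_j=o(q_1+\dots+q_j)+q_j\mathbb Z .
\]

\textbf{Step 3.} Encode passages. Consider a passage across a cell. In a half with offset $o$, let $\tau_j$ be its weighted time in $\mathsf T_j$. The half crossed first defines the \emph{forward code}
\[
\textstyle\sum_{j=1}^rq_j\big(o+\lceil\tau_j/h-o\rceil\big)\in(0,1/9].
\]
The half crossed last defines the \emph{backward code}
\[
\textstyle\sum_{j=1}^rq_j\big(o-\lceil\tau_j/h+o\rceil\big)\in[-1/9,0).
\]
The bounds hold because the $j$th term has size at most $q_j/h\le q_{j-1}/10$. Each cell has finitely many codes.

\emph{Claim 1: If two passages across a cell share a code, their states $x$ at the center of the cell differ by $O(\sqrt\varepsilon)$.}

The code determines the half, because different offsets differ by an irrational number. Its sign then determines the direction of motion. The ceilings are integers in $[0,Q)$, so they are determined as digits in base $Q$. Hence the two passages have the same $\tau_1,\dots,\tau_r$ to within $h$.

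The inverse function $t(e)$ of a passage has bounded derivatives up to order $r$, and the last one is Lipschitz, with bounds depending only on $L$, $\varsigma$ and $n$. On the cell, $|t'|$ thus equals its Taylor polynomial of degree $r-1$ at the center, up to $O(\varepsilon^r)$. So $\tau_j/\varepsilon$ is the $\varphi$-weighted mean of this polynomial over $\mathsf T_j$, up to $O(\varepsilon^r)$.

A polynomial of degree less than $r$ whose $r$ weighted means vanish has $r$ zeros, and is zero. In the variable $(e-\text{center})/\varepsilon$, the map from coefficients to means is therefore an isomorphism that does not depend on $\varepsilon$. It follows that the two values of $\varepsilon^jt^{(j+1)}$ at the center differ by $O(h/\varepsilon+\varepsilon^r)=O(\varepsilon^{r-1/2})$, for $0\le j<r$. The state $x$ is a smooth function of $(e,t',\dots,t^{(r)})$ where $t'\ne0$, and $|t'|\ge1/L$. This proves Claim 1.

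For $\nu\in(0,1/2)$, call a cell \emph{ambiguous} for a passage if $\dist(\tau_j/h\pm o,\mathbb Z)<\nu$ for some half, index $j$ and sign.

\emph{Claim 2: There is $\nu$ such that, for all small $\varepsilon$, a passage across a block has at most $4r^2$ ambiguous cells.}

Fix the side of the half, the index $j$ and the sign. Taylor expansion over the block shows that $\tau_j$ is a polynomial of degree less than $r$ in the number of the cell, up to $O(\varepsilon^{r+1})=O(h\sqrt\varepsilon)$. Take any $r+1$ cells, with weighted times $\tau^{[l]}$ and offsets $o^{[l]}$. Clearing denominators in the divided difference gives nonzero integers $N_l$, depending only on the positions of these cells in the block, such that
\[
\textstyle\sum_lN_l\tau^{[l]}/h=O(\sqrt\varepsilon).
\]
If all $r+1$ cells satisfied the ambiguity inequality, then
\[
\textstyle\dist\big(\sum_lN_lo^{[l]},\mathbb Z\big)\le\nu\sum_l|N_l|+O(\sqrt\varepsilon).
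\]
The left side is positive by the choice of the offsets, and there are finitely many choices of cells. So this is impossible for small $\nu$ and $\varepsilon$. Each of the $4r$ choices of side, index and sign thus affects at most $r$ cells, which proves Claim 2.

\textbf{Step 4.} Define the controller. For each cell and each of its codes, select one passage with that code. The \emph{value} of the code is $P^\star(x)$ for this passage at the center of the cell. Its size is at most $2\|k\|/\alpha$.

Let $D\in(0,1)$ be a lower bound for the distance modulo one between distinct codes of any one cell. For each cell, define a continuous $1$-periodic function $\Theta$ as follows. Within $\varsigma D/2$ of a code, it equals the value of that code. It decreases in size linearly to zero at distance $\varsigma D$, and it vanishes elsewhere. Put $V=\alpha\varsigma D/(8\varepsilon)$ and
\[
Y(\chi,e)=\varphi(e)\times\begin{cases}
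\Lambda\sin^2\pi\chi&\text{in }\mathsf S,\\
q_j/h&\text{in }\mathsf T_j,\\
\Lambda\sin^2\big(\pi(\chi-z_j)/q_j\big)&\text{in }\mathsf R_j,\\
V&\text{in }\mathsf O,
\end{cases}
\]
where $z_j$ is any point of $Z_j$. For $1\le e\le2$, set $\chi=-\eta/\rho$ and
\[
F(\eta,e)=-\rho\big(Y(\chi,e)+\mu e\big),\qquad P(\eta,e)=W\psi(e)\Theta(\chi).
\]
Then $\dot\chi=Y(\chi,e)+\mu e$, whatever the value of $\rho>0$.

Extend $F$ and $P$ to the \emph{bands} $2^j\le|e|\le2^{j+1}$, $j\in\mathbb Z$, by the scaling rule in (i) and by oddness in $(\eta,e)$. Put them equal to zero at $e=0$. Since $Y$ and $P$ vanish at slot boundaries, the extensions are continuous. They have the same Lipschitz constant in every band and are $O(|e|)$, so they are globally Lipschitz. Also $|P|\le U|e|$, as required in Step 2.

It remains to choose $\Lambda$, $\mu$ and $\rho$, which is done after $\varepsilon$. Let $\vartheta=\min\{\nu q_r,\varsigma D\}/(8W)$. For $\mu=0$, the points of $Z_j$ are fixed in $\mathsf R_j$. Between them, $\cot(\pi(\chi-z_j)/q_j)$ decreases by $\pi\Lambda\tau/q_j$ across the slot. The same holds in $\mathsf S$ with $j=0$. Since $\tau\ge h$, we can choose $\Lambda$ with the following property. Every point at distance at least $\vartheta$ from the grid is carried to within $\vartheta/2$ of the next grid point above it. In reverse time, it is carried to within $\vartheta/2$ of the next grid point below it.

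By Gronwall's inequality, choose $\mu\in(0,V/2]$ so small that, along any passage, the term $\mu e$ changes the outcome of a slot, or of two adjacent slots $\mathsf S$, by less than $\vartheta/2$ in either time direction. Finally, choose $\rho$ with $\rho(\max Y+\mu)\le\alpha$. Then (i) holds with $\delta=\alpha$ and $\kappa=\rho\mu$.

\textbf{Step 5.} Show that $\chi$ carries a correct code in most cells. Consider a passage across consecutive cells, with any initial value of $\chi$. Call a cell \emph{forward} if $\chi$ is within $\vartheta$ of $\mathbb Z$ on leaving its first slot $\mathsf S$. Call it \emph{backward} if this holds on entering its last slot $\mathsf S$.

If a cell is not backward, the sweep makes the next cell forward. Between the two slots $\mathsf S$ of a cell, $\chi$ increases by at least $q_1>2\vartheta$. It increases by at most $2/9+V\varepsilon/\varsigma+W\vartheta<1/2$. Hence a forward cell is not backward. The first cell that is not backward is therefore followed only by forward cells, and \emph{at most one cell is neither forward nor backward}.

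Take an unambiguous forward cell. Suppose that $\chi$ enters $\mathsf T_j$ in the first half within $\vartheta$ of a point $z\in Z_{j-1}$. It leaves within $2\vartheta$ of $z+q_j\tau_j/h$. That point has distance at least $\nu q_j>3\vartheta$ from $Z_j=z+q_j(o+\mathbb Z)$. So $\chi$ leaves $\mathsf R_j$ within $\vartheta$ of $z+q_j(o+\lceil\tau_j/h-o\rceil)$. By induction, $\chi$ enters $\mathsf O$ within $\vartheta$ of the forward code, modulo one.

In an unambiguous backward cell, apply the same induction to the last half in reverse time. Timing now subtracts $q_j\tau_j/h$ and rounding goes down. It follows that $\chi$ leaves $\mathsf O$ within $\vartheta$ of the backward code, modulo one.

In both cases, $\Theta(\chi)$ equals the value of that code throughout $\mathsf O$. Indeed, if the value is nonzero, the selected passage has $|x_2|\ge\alpha$. By Claim 1, the actual speed is at least $\alpha/2$. Then $\chi$ stays within $2V\varepsilon/\alpha+2\vartheta\le\varsigma D/2$ of the code. If the value is zero, $\chi$ stays within $V\varepsilon/\varsigma+2\vartheta\le D/4$ of the code, where $\Theta=0$.

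By Claim 1 and uniform continuity, this value is $P^\star(x(t))+o(1)$ throughout the crossing, uniformly as $\varepsilon\to0$. The speed is constant over the cell up to a factor $1+O(\varepsilon)$. So $\int W\psi(e)\,\mathrm dt$ equals the crossing time up to the same factor. Consequently, in every unambiguous forward or backward cell,
\begin{equation}\label{cell}
\int(P-P^\star)\,\mathrm dt=o(1)\times(\text{crossing time}).
\end{equation}

\textbf{Step 6.} Prove \eqref{goal}. Divide $I$ into at most $L_0/\varsigma+1$ intervals $J$ of length at most $\varsigma/L_0$. On each of them, $x$ varies by at most $\varsigma$. It suffices to show that $|\int_J(P-P^\star)\,\mathrm dt|\le\alpha|J|/2+o(1)$, uniformly as $\varepsilon\to0$. One of three cases holds throughout $J$.

\emph{Case 1: $|e|\le2e_0$.} Then $|P-P^\star|\le4Ue_0\le\alpha/2$.

\emph{Case 2: $|e|\ge e_0$ and $|\dot e|\ge\varsigma$.} The error is monotone and meets at most two bands. Rescaling a band to $[1,2]$ multiplies $x$ by a factor of size between $1$ and $2/e_0$, so each piece becomes a passage. The incomplete blocks and the exceptional cell of Step 5 take time $O(\varepsilon)$. Within a complete block, all cells take the same time up to a factor $1+O(\varepsilon)$. By Claim 2, the ambiguous cells take at most the fraction $8r^2/m$ of the time. In them $|P-P^\star|\le2U$, and in all remaining cells \eqref{cell} applies. The bound follows from \eqref{const}.

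\emph{Case 3: $|e|\ge e_0$ and $|\dot e|\le2\varsigma$.} Here $P^\star=0$, since $2\varsigma\le\alpha e_0$. We bound the time during which $P\ne0$. A \emph{visit} is a maximal subinterval of $J$ on which $e$ lies in the middle half of a slot $\mathsf O$. Only visits that meet the middle third matter. Unless such a visit is all of $J$, the rescaled error travels at least $\varepsilon/12$ during it. The rescaled speed is at most $4\varsigma/e_0$, so there are at most $1+48\varsigma|J|/(e_0\varepsilon)$ such visits.

During a visit, $V\le\dot\chi\le3V$. The support of $\Theta$ is covered by intervals of length $2\varsigma D$ whose centers are at least $D$ apart. A visit of duration $T$ meets at most $3VT/D+2$ of them, and spends at most $2\varsigma D/V$ in each. So $P\ne0$ for a time at most $6\varsigma T+32\varepsilon/\alpha$. Summing over the visits gives
\[
\int_J|P|\,\mathrm dt\le U\varsigma\Big(6+\frac{1536}{\alpha e_0}\Big)|J|+\frac{32U\varepsilon}{\alpha}\le\frac\alpha2|J|+O(\varepsilon).
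\]

The number of intervals $J$ is bounded independently of $\varepsilon$. Hence \eqref{goal} holds for small $\varepsilon$, and the lemma is proved. \qed

\end{document}
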